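# Strict Convexity and the Limits of Volume-Parameterized Market Making

Claude

*Autonomous unpublished manuscript*

Abernethy, Frongillo, Li, and Vaughan stated that no history-based market maker with non-constant payoffs and at least two securities can combine five properties: bounded loss, no arbitrage, information incorporation, increasing liquidity, and shrinking spread. We determine exactly when these properties are compatible. For non-constant payoffs, this happens if and only if the closed convex hull of the payoff vectors is compact and strictly convex, and the volume measure is bounded on histories of bounded total size. When this condition fails, four of the properties already conflict, as increasing liquidity is not needed. When it holds, an explicit volume-parameterized market has all five. This settles the open single-security case, and shows that the earlier theorem, whose proof assumes finitely many payoff vectors, fails for some infinite outcome spaces. For compact strictly convex hulls, with volume measured by total trade size, we also find the best decay rate of the spread up to a squared logarithmic factor. Finally, under the same condition on volume, the impossibility disappears for all bounded payoffs if information incorporation is required only of purchases that can be profitable.

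Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction markets; market making; strict convexity

## 1. INTRODUCTION

A *prediction market* sells contracts on an uncertain event and reads a forecast from their prices. When counterparties are scarce, it can be run by an *automated market maker*, which quotes a price for any bundle of contracts at any time. The best understood market makers charge according to a convex cost function [Hanson 2003; Chen and Pennock 2007; Abernethy et al. 2013]. They can have bounded loss, admit no arbitrage, and never lower the price of a bundle in response to its purchase. Their liquidity, however, is chosen once and for all.

Several designs let liquidity grow with trade. Othman and Sandholm [2012] pay for the growth with a shrinking fee, and Li and Vaughan [2013] obtain it by allowing only purchases. Each design gives up a natural property. Abernethy et al. [2014] explained this with an impossibility result, their Theorem 2.6: with non-constant payoffs and $k\ge2$ securities, no market satisfies all of bounded worst-case loss (WCL), no arbitrage (ARB), information incorporation (II), increasing liquidity (L), and shrinking spread (SS). They left open the case of one security, and asked whether the result survives when II is imposed only on potentially rational trades. More recently, Nueve et al. [2026] have adapted liquidity by online learning, and Cotton [2026] has studied path-independent markets without II. To our knowledge, the 2014 theorem has remained the strongest result on the compatibility of the five properties.

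In this paper we show that compatibility is decided by the shape of the *price space* $\Pi$, the closed convex hull of the payoff vectors. Table I summarizes the outcome.

| Setting | Abernethy et al. [2014] | This paper |
|---|---|---|
| Finitely many payoff vectors, $k\ge2$ | five impossible | WCL, ARB, II, SS impossible |
| Any other $\Pi$ that is not strictly convex | stated impossible | WCL, ARB, II, SS impossible |
| $\Pi$ strictly convex, $k\ge2$ | stated impossible | all five achievable |
| One security | open | all five achievable |
| Any $\Pi$, with II only for rational trades | open | all five achievable |

*Table I: Results for bounded, non-constant payoffs, with volume measured by total trade size.*

We first prove the characterization (Theorem 2.2). Its positive half uses a *volume-parameterized market* (VPM), in which prices depend only on the outstanding shares $q$ and the volume $v$. For one security paying $0$ or $1$, the potential is simply
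$$C(q,v)=\tfrac12\Big(q+\sqrt{q^2+2v+b^2}\Big),\qquad b>1 .$$
The construction also covers betting on a point of a sphere, an example from Abernethy et al. [2013]. The 2014 theorem therefore needs the finiteness assumption that appears in the proof of its Lemma 2.7.

We then make the characterization quantitative. For compact strictly convex $\Pi$, with volume measured by total trade size, the best achievable spread is governed by $v^{-1/2}$ and by a measure of how flat $\Pi$ is (Theorem 4.2). Finally, we answer the question about rational trades (Theorem 5.2).

*Tools from convex analysis.* We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The *support function* of $\Pi$ is $\sigma(r)=\sup_{x\in\Pi}x\cdot r$. A compact convex set is *strictly convex* if every nonzero linear function has a unique maximizer on it. Such a set is a point or has nonempty interior. Every compact interval in $\mathbb R$ is strictly convex, while a polytope with more than one point in $\mathbb R^k$, $k\ge2$, never is. We use two standard facts about a compact convex $\Pi$ [Rockafellar 1997, §§23, 25; Hiriart-Urruty and Lemaréchal 2001, Ch. E].

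- **(F1)** If $\Pi$ is strictly convex, then $\sigma$ is $C^1$ away from $0$, and $\nabla\sigma(r)$ is the maximizer of $r$ on $\Pi$.
- **(F2)** Let $F:\Pi\to\mathbb R$ be upper semicontinuous with $F+\frac12\|\cdot\|^2$ concave. For $\alpha>0$ let $U(q,\alpha)=\max_{p\in\Pi}\{p\cdot q+\alpha F(p)\}$. The maximizer $p$ is unique and is a $1$-Lipschitz function of $q/\alpha$. Moreover $U$ is $C^1$, with $\nabla_qU=p$ and $\partial_\alpha U=F(p)$.

## 2. THE MODEL AND A CHARACTERIZATION

### 2.1. The model

We work in the model of Abernethy et al. [2014]. A payoff function $\phi:\Omega\to\mathbb R^k$ describes $k$ securities, and is *non-trivial* if it is not constant. The price space $\Pi$ is the closed convex hull of $\phi(\Omega)$, so $\sigma(r)$ is the supremum of the payoffs of the bundle $r$.

A *history* is a finite sequence $s=(r_1,\dots,r_T)$ of nonzero bundles. We write $\oplus$ for concatenation, $r^K$ for $K$ copies of $r$, and
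$$\Sigma(s)=\sum_t r_t,\qquad V_0(s)=\sum_t\|r_t\|.$$
A *market* assigns an arbitrary real cost $N(r;s)$ to each bundle $r$ after each history $s$. The cost of a sequence is the sum of the costs of its bundles. The *spread* of $r$ is $\mathrm{sp}(r;s)=N(r;s)+N(-r;s)$.

*Definition 2.1.* A *volume function* is a map $V$ from histories to $\mathbb R_+$ that never decreases when a bundle is appended, and is unbounded when any bundle is repeated or scaled up. It is *size-bounded* if it is bounded on $\{s:V_0(s)\le\Lambda\}$ for each $\Lambda$.

The total size $V_0$ is size-bounded, as is its analogue for any other norm. The volume function $\sum_t(1+\|r_t\|)$ is not. Given $V$, the desiderata are as follows.

1. **WCL.** The worst-case loss $W=\sup_s\{\sigma(\Sigma(s))-N(s;\emptyset)\}$ is finite. The empty history shows that $W\ge0$.
2. **ARB.** For all $s,s'$, we have $N(s;s')\ge-\sigma(-\Sigma(s))$.
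3. **II.** For all $s,r$, we have $N(r;s\oplus r)\ge N(r;s)$.
4. **L.** For all $r,r'$, we have $N(r;s)-N(r;s\oplus r')\to0$ as $V(s)\to\infty$.
5. **SS.** For all $r$, we have $\mathrm{sp}(r;s)\to0$ as $V(s)\to\infty$.

The limits are uniform over $s$. Our ARB is the absence of arbitrage in the sense of Definition 2.2 of Abernethy et al. [2014], which agrees with their other formulation when $\phi(\Omega)$ is closed. We treat the zero bundle as no trade, a convention that matters only for the necessity of size-boundedness below.

Replacing $\phi$ by $a(\phi-x_0)$ and $N(r;s)$ by $a(N(r;s)-x_0\cdot r)$, with $a>0$, preserves every desideratum. We may therefore translate and rescale $\Pi$ freely.

### 2.2. The characterization

**THEOREM 2.2.** *For a non-trivial payoff function $\phi$ and a volume function $V$, the following are equivalent.*

*(a) Some market satisfies WCL, ARB, II, and SS.*

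*(b) Some VPM satisfies all five desiderata.*

*(c) The price space $\Pi$ is compact and strictly convex, and $V$ is size-bounded.*

Clearly (b) implies (a). We define VPMs and prove that (c) implies (b) in Section 3. The remaining implication uses two lemmas, the first of which is Claim 1 of Abernethy et al. [2014].

**LEMMA 2.3.** *If ARB holds, and II and SS hold for the bundle $r$, then $N(r;s)\le\sigma(r)$ for all $s$.*

PROOF. By II and then ARB, $N(r;s)\le N(r;s\oplus r^K)\le\mathrm{sp}(r;s\oplus r^K)+\sigma(r)$. Let $K\to\infty$. □

The second lemma adapts the random-walk lower bound from sequential prediction [Cover 1965; Cesa-Bianchi and Lugosi 2006]. It says that a small spread must be paid for out of earlier revenue.

**LEMMA 2.4.** *Consider a market with worst-case loss $W<\infty$, a history $s$, and distinct $x,x'\in\Pi$. Put $\Delta=\|x-x'\|$ and $d=(x-x')/\Delta$. Let $E\ge0$ satisfy*
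$$N(s;\emptyset)-\min\{x\cdot\Sigma(s),\,x'\cdot\Sigma(s)\}\le E .$$
*Let $\delta_t$ be the maximum of $\mathrm{sp}(d;s\oplus s')$ over $s'\in\{d,-d\}^t$. Then for all $T\ge1$,*
$$\sum_{t=0}^{T-1}\delta_t\ge\tfrac12\Delta\sqrt T-2(W+E),\qquad\text{and}\qquad\sup_t\delta_t\ge\frac{\Delta^2}{32(W+E)+4\Delta}.\tag{1}$$

PROOF. After $s$, buy $\xi_1d,\dots,\xi_Td$ for independent uniform signs $\xi_t$, and let $S=\sum_t\xi_t$. The expected cost of these trades is at most $\frac12\sum_{t<T}\delta_t$. Using whichever of $x,x'$ is better for $Sd$ gives
$$\sigma(\Sigma(s)+Sd)\ge N(s;\emptyset)-E+\tfrac12S\,(x+x')\cdot d+\tfrac12\Delta|S| .$$
We have $\mathbb ES=0$, $\mathbb ES^2=T$, and $\mathbb ES^4\le3T^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt{T/3}\ge\sqrt T/2$. Taking expectations,
$$W\ge-E+\tfrac14\Delta\sqrt T-\tfrac12\sum_{t<T}\delta_t,$$
which is the first bound.

For the second, let $a=8(W+E)/\Delta$ and $T=\lfloor a^2\rfloor+1$, so that $a\le\sqrt T\le a+1$. The first bound gives $\sum_{t<T}\delta_t\ge\Delta\sqrt T/4$. Hence some $\delta_t$ is at least $\Delta/(4(a+1))$. □

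PROOF THAT (a) IMPLIES (c). By WCL, $\sigma(r)\le W+N(r;\emptyset)<\infty$ for every $r\neq0$. So $\Pi$ is compact, say $\Pi\subseteq R\mathbb B$.

Suppose that some $n\ne0$ has two maximizers $x\ne x'$ in $\Pi$, and let $s=n^K$. By Lemma 2.3,
$$N(s;\emptyset)\le K\sigma(n)=x\cdot\Sigma(s)=x'\cdot\Sigma(s),$$
so Lemma 2.4 applies with $E=0$. Every extension of $s$ has volume at least $V(n^K)$, which tends to infinity with $K$. Therefore
$$\limsup_{V(s)\to\infty}\mathrm{sp}(d;s)\ge\frac{\Delta^2}{32W+4\Delta}>0,\tag{2}$$
contradicting SS.

Suppose next that $V_0(s_j)\le\Lambda$ and $V(s_j)\to\infty$. Lemma 2.3 gives $N(s_j;\emptyset)\le R\Lambda$. For any fixed $x\ne x'$ in $\Pi$, Lemma 2.4 thus applies to every $s_j$ with $E=2R\Lambda$. This again contradicts SS. □

### 2.3. Intuition and implications

A flat piece of $\Pi$ lets traders create volume without giving the market maker any reserve. The normal $n$ to that piece never costs more than it pays there, yet buying it does nothing to distinguish $x$ from $x'$. The market maker must then quote a vanishing spread on $x$ versus $x'$ with no revenue to fund it. The bound (2) uses II and SS for the single bundle $n$, and does not use L at all.

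This is consistent with the familiar cost-function markets, although Table I of Abernethy et al. [2014] credits them with SS. Their *instantaneous* spread is zero. The spread of a fixed bundle is $C(q+r)+C(q-r)-2C(q)$, which does not shrink with volume, so they fail SS as formally defined.

When $\Pi$ is strictly convex, volume can accumulate in two ways. If trades largely cancel, the market maker collects fees and can afford more liquidity. If they do not, then $\|q\|$ is large, and $\sigma$ is itself nearly linear on bounded neighborhoods of $q$. The second effect also underlies fast rates for online learning on curved sets [Huang et al. 2017]. Our constructions combine the two.

## 3. A VPM WITH ALL FIVE DESIDERATA

### 3.1. Setting and useful tools

A VPM [Abernethy et al. 2014] is given by a differentiable potential $C:\mathbb R^k\times\mathbb R_+\to\mathbb R$ and a volume update function, which for us is always $\|\cdot\|$. Its state after $s$ is $(q,v)=(\Sigma(s),V_0(s))$, and it charges
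$$N(r;s)=C(q+r,\,v+\|r\|)-C(q,v).$$
Reachable states satisfy $\|q\|\le v$. A *ray* is a path $t\mapsto(q+tu,v+t)$, $t\ge0$, with $\|q\|\le v$ and $\|u\|=1$. We write $h(t)$ for the value of $C$ along a ray, so that $h'$ is the instantaneous price of $u$.

The following criteria are variants of those in Section 3.3 of Abernethy et al. [2014].

**LEMMA 3.1.** *Let $\Pi$ be compact.*

*(a) A VPM with $C(q,v)\ge\sigma(q)$ has $W\le C(0,0)$.*

*(b) A VPM satisfies ARB if $C=G+H$, where $G$ is nondecreasing in $v$ with $\nabla_qG\in\Pi$ everywhere, and $H$ is nondecreasing along every ray.*

*(c) A VPM satisfies II if $C$ is convex along every ray.*

*(d) A market satisfies L and SS for every size-bounded $V$ if there are vectors $p(s)$ such that, for each fixed $r$, both $N(r;s)-p(s)\cdot r$ and $p(s\oplus r)-p(s)$ tend to $0$ as $V_0(s)\to\infty$.*

PROOF. Payments telescope, which gives (a). For (b), trades leading from $(q,v_0)$ to $(q+r,v_1)$ cost at least $G(q+r,v_1)-G(q,v_1)\ge-\sigma(-r)$. For (c), convexity gives $h(2\ell)-h(\ell)\ge h(\ell)-h(0)$, where $\ell=\|r\|$. For (d), the triangle inequality gives L and SS for $V_0$. If $V$ is size-bounded, then $V(s)\to\infty$ forces $V_0(s)\to\infty$. □

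The next estimate is used in Sections 4 and 5.

**LEMMA 3.2.** *Let $\alpha$ be positive and nondecreasing on $[1,\infty)$, with $\alpha(w)/w$ nonincreasing. Let $1\le w_0\le w_1$, $\ell=w_1-w_0$, and $\alpha_i=\alpha(w_i)$. If $\|q_0\|\le w_0$ and $\|q_1-q_0\|\le\ell$, then*
$$\alpha_1-\alpha_0\le\frac{\ell\alpha_1}{w_1},\qquad\Big\|\frac{q_1}{\alpha_1}-\frac{q_0}{\alpha_0}\Big\|\le\frac{2\ell}{\alpha_0}.$$

PROOF. The first bound restates $\alpha_0/w_0\ge\alpha_1/w_1$. The left side of the second is at most $\ell/\alpha_1+w_0(\alpha_1-\alpha_0)/(\alpha_0\alpha_1)$. Now apply the first. □

### 3.2. Definition of the square-root market

Fix $b>1$ and let
$$Q(q,v)=\sqrt{\|q\|^2+2v+b^2}.$$
This resembles the minimax potential for online linear optimization on the ball [Abernethy et al. 2008], with elapsed volume in the place of remaining time. Although $Q$ is concave in $v$, it is convex along every ray. Indeed,
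$$Q(q+tu,v+t)^2=(t+q\cdot u+1)^2+\big[\|q\|^2-(q\cdot u)^2+2(v-q\cdot u)+b^2-1\big],\tag{3}$$
and the bracket is positive because $\|q\|\le v$. So along a ray $Q$ has the form $\sqrt{(t+c_1)^2+c_2^2}$, which is convex and $1$-Lipschitz.

To handle a general $\Pi$ we take a smooth maximum of $Q$ and $\sigma$. Under condition (c) of Theorem 2.2, $\Pi$ has nonempty interior, so we may assume that $2\mathbb B\subseteq\Pi$.

*Definition 3.3.* The *square-root market* is the VPM with
$$C(q,v)=\max_{0\le\lambda\le1}\big\{\lambda\sigma(q)+(1-\lambda^2)Q(q,v)\big\}=\begin{cases}Q+\dfrac{\sigma(q)^2}{4Q}&\text{if }\sigma(q)\le2Q,\\[4pt] \sigma(q)&\text{otherwise.}\end{cases}$$

**THEOREM 3.4.** *If $\Pi\supseteq2\mathbb B$ is compact and strictly convex, then the square-root market satisfies all five desiderata for every size-bounded $V$, with $W\le b$. If instead $\Pi=\mathbb B$, the same holds for the VPM $C=Q$, and the spread of unit bundles is $O(v^{-1/2})$.*

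The first statement completes the proof of Theorem 2.2. The second, with $k=1$ and a change of units, gives the formula in the introduction.

### 3.3. Proof of Theorem 3.4

Let $y=q/Q\in\mathbb B$. The maximizing weight is $\lambda=\min\{\sigma(y)/2,1\}$. By (F1), both $\sigma^2$ and $C$ are $C^1$, and
$$\nabla_qC=P(y):=\lambda\nabla\sigma(y)+(1-\lambda^2)y,\qquad\partial_vC=\frac{1-\lambda^2}{Q}.$$
Here $P(0)=0$. The map $P$ is continuous on $\mathbb B$, because $\nabla\sigma$ is bounded and $\lambda\to0$ as $y\to0$.

**Bounded Worst-case Loss (WCL).** The choice $\lambda=1$ shows that $C\ge\sigma$. Also $C(0,0)=b$, so Lemma 3.1(a) applies.

**No Arbitrage (ARB).** The vector $P(y)$ is a convex combination of $\nabla\sigma(y)\in\Pi$ and $(1+\lambda)y\in2\mathbb B$, so it lies in $\Pi$. Since $\partial_vC\ge0$, Lemma 3.1(b) applies with $H=0$.

**Information Incorporation (II).** Along a ray, $C$ is a maximum of nonnegative combinations of the convex functions $\sigma$ and $Q$. Lemma 3.1(c) applies.

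**Increasing Liquidity (L) and Shrinking Spread (SS).** Consider a ray starting at volume $v$, and let $\beta=(2v+b^2)^{-1/2}$. On this ray $1/Q\le\beta$ and $|dQ/dt|\le1$, so $\|dy/dt\|\le2\beta$. Let $\omega$ be the modulus of continuity of $P$ on $\mathbb B$, and let $p(s)$ be the value of $P(y)$ after $s$. Integrating $h'$ gives
$$|N(r;s)-p(s)\cdot r|\le\|r\|\big(\omega(2\beta\|r\|)+\beta\big),\qquad\|p(s\oplus r)-p(s)\|\le\omega(2\beta\|r\|).$$
Both bounds vanish as $v\to\infty$, so Lemma 3.1(d) applies.

For $\Pi=\mathbb B$ and $C=Q$, we have $C\ge\|q\|=\sigma(q)$, $\nabla_qC=y\in\Pi$, and $\partial_vC=1/Q$. The same argument goes through with $\omega(t)\le t$. □

## 4. THE RATE OF SHRINKING SPREAD

In this section $V=V_0$, and $\Pi$ is compact and strictly convex with diameter $D>0$. We measure a market by
$$\delta(v)=\sup\{|\mathrm{sp}(d;s)|:\|d\|=1,\ V_0(s)\ge v\}.$$

*Definition 4.1.* The *flatness* of $\Pi$ at volume $v\ge0$ is
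$$\gamma(v)=\sup\frac{\|x^*-x\|^2}{1+v\,n\cdot(x^*-x)},$$
where $n$ ranges over unit vectors, $x^*$ is the maximizer of $n$ on $\Pi$, and $x$ ranges over $\Pi$.

The function $1/\gamma$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Also $\gamma(v)\to0$, since otherwise compactness would give a unit vector with two maximizers. Translating and rescaling $\Pi$ changes $\gamma$ by at most a constant factor.

**THEOREM 4.2.** *In the setting above:*

*(i) Every market satisfying WCL, ARB, II, and SS has*
$$\delta(K)\ge\frac{\gamma(K)}{32W+32+4D}\ \text{ for all integers }K\ge1,\qquad\limsup_{K\to\infty}\sqrt K\,\delta(K)\ge\frac D4 .$$

*(ii) Some history-based market satisfies all five desiderata and has*
$$\delta(v)=O\Big(v^{-1/2}+\gamma(v)\log^2\big(e+1/\gamma(v)\big)\Big).$$

In particular, no market with the five properties has $\delta(v)=o(v^{-1/2}+\gamma(v))$, and the VPM $C=Q$ has the optimal rate on intervals and balls.

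For another example, let $\Pi$ be the $\ell_\kappa$ ball, with $k\ge2$ and $2\le\kappa<\infty$. Clarkson's inequality gives $n\cdot(x^*-x)\ge c\|x^*-x\|^\kappa$, and this order is attained at $n=e_1$. Hence $\gamma(v)=\Theta(v^{-2/\kappa})$. The best rate is $v^{-1/2}$ for $\kappa<4$, and is $v^{-2/\kappa}$ up to a factor $\log^2v$ for $\kappa\ge4$.

### 4.1. Proof of the lower bounds

Fix $n$, $x^*$, and $x\ne x^*$ as in Definition 4.1. By Lemma 2.3, Lemma 2.4 applies to $s=n^K$ and the points $x^*,x$ with $E=K\,n\cdot(x^*-x)$. The second bound in (1) gives
$$\delta(K)\ge\frac{\|x^*-x\|^2}{(32W+32+4D)(1+E)} .$$
Taking the supremum proves the first claim.

Now apply Lemma 2.4 to the empty history and two points at distance $D$. If $\delta(t)\le c/\sqrt t$ for all large integers $t$, the first bound in (1) gives $2c\sqrt T+O(1)\ge D\sqrt T/2$. Hence $c\ge D/4$. □

### 4.2. Definition of the ratchet market

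Normalize so that $\mathbb B\subseteq\Pi\subseteq R\mathbb B$. The market has three ingredients: a potential, a liquidity schedule, and a pricing rule.

*The potential.* For $p\in\Pi$ let
$$\rho(p)=\tfrac12\max\big\{\mathbb E\|X-p\|^2:X\text{ is a random point of }\Pi\text{ with mean }p\big\}.$$
Weak compactness of the set of distributions on $\Pi$ shows that the maximum is attained and that $\rho$ is upper semicontinuous. Mixing distributions shows that $\rho(p)+\frac12\|p\|^2=\frac12\max\mathbb E\|X\|^2$ is concave. Also $0\le\rho\le\bar\rho:=R^2/2$.

Let $U$ be as in (F2) with $F=\rho$, and let $p$ be its maximizer. Then
$$\sigma(q)\le U(q,\alpha)\le\sigma(q)+\bar\rho\alpha,\qquad\sigma(q)-p\cdot q\le\alpha\rho(p).\tag{4}$$

*The liquidity schedule.* Let $\psi(z)=\int_0^z\log^{-2}(e+t)\,dt$. This function is concave and increasing, with $z/\log^2(e+z)\le\psi(z)\le z$. Put
$$\alpha(w)=\frac1{4R^2}\min\big\{\sqrt w,\ \psi(1/\gamma(w))\big\}.$$
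Then $\alpha$ is concave, nondecreasing, and unbounded, with $\alpha(0)=0$, so Lemma 3.2 applies. Moreover,
$$\bar\rho\,\alpha(w)\le\frac{\sqrt w}8,\qquad\alpha(w)\gamma(w)\le\frac1{4R},\qquad I:=\int_1^\infty\gamma\,d\alpha<\infty.\tag{5}$$
For the last claim, substitute $z=\psi^{-1}(4R^2\alpha(w))$, which satisfies $\gamma(w)\le1/z$. This bounds $4R^2I$ by $\int_{z_1}^\infty dz/(z\log^2(e+z))$ for some $z_1>0$.

*The pricing rule.* Trace a history as a unit-speed path $q(w)$, starting from $q(1)=0$. Each bundle $r$ occupies a half-open interval of length $\|r\|$, on which the direction is $u(w)=r/\|r\|$. Let $p(w)$ be the maximizer for $U(q(w),\alpha(w))$, and set
$$g=\sigma(u)-p\cdot u\ge0,\qquad\theta(w)=\frac1{2\sqrt w},\qquad\pi=p\cdot u+\theta g .$$
Thus $\pi$ adds to $p\cdot u$ a shrinking fraction of the room left below $\sigma(u)$.

*Definition 4.3.* The *ratchet market* charges for each bundle the integral, over its interval, of
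$$\hat\pi(w)=\sup\{\pi(w_0):w_0\le w\text{ and }u\text{ is constant on }[w_0,w]\}.$$

### 4.3. Proof of the upper bound

Subscripts $0$ and $1$ denote values at $w_0$ and $w_1$. By (F2) and the chain rule,
$$\int_{w_0}^{w_1}p\cdot u\,dw=U(q_1,\alpha_1)-U(q_0,\alpha_0)-\int_{w_0}^{w_1}\rho(p)\,d\alpha.\tag{6}$$
Since $\hat\pi\ge\pi$, it suffices to prove ARB and WCL for the prices $\pi$.

**Information Incorporation (II).** The price $\hat\pi$ is nondecreasing across two consecutive copies of a bundle.

**No Arbitrage (ARB).** Consider trades occupying an interval from $w_0$ to $w_1$, of length $\ell$ and with sum $r$. Let $G=\int g$ over this interval.

If $G\le\ell$, then $\sigma(u)\ge1$ gives $\int p\cdot u\ge\ell-G\ge0\ge-\sigma(-r)$.

If $G>\ell$, then Lemma 3.2 and (5) give
$$\int\theta g\ge\frac{\ell}{2\sqrt{w_1}}\ge\bar\rho(\alpha_1-\alpha_0)\ge\int\rho(p)\,d\alpha .$$
By (6), the trades then cost at least $U(q_1,\alpha_1)-U(q_0,\alpha_0)$. This is at least $U(q_1,\alpha_1)-U(q_0,\alpha_1)\ge-\sigma(-r)$.

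**Bounded Worst-case Loss (WCL).** Let
$$\Phi(w)=\int_1^w\theta g-\int_1^w\rho(p)\,d\alpha .$$
By (4) and (6), the loss on a history ending at $w$ is at most $U(0,\alpha(1))-\Phi(w)$. We bound $\Phi$ from below. Call $w$ *balanced* if $\|q(w)\|\le w/(4R)$.

If $w$ is balanced, then (4), (5), and (6) give
$$\int_1^wp\cdot u\le U(q,\alpha)\le\frac w4+\frac{\sqrt w}8\le\frac w2 .$$
Since $\sigma(u)\ge1$, it follows that $\int_1^wg\ge w/2-1$. Therefore
$$\Phi(w)\ge\frac{w/2-1}{2\sqrt w}-\frac{\sqrt w}8\ge-\frac12 .$$

If $w$ is not balanced, let $n=q/\|q\|$, let $x^*$ be its maximizer, and let $X$ attain $\rho(p)$. Applying Definition 4.1, then (4), then (5),
$$2\rho(p)\le\mathbb E\|X-x^*\|^2\le\gamma(w)\big(1+w\,n\cdot(x^*-p)\big)\le\gamma(w)\Big(1+\frac{w\alpha\rho(p)}{\|q\|}\Big)\le\gamma(w)+\rho(p).$$
So $\rho(p)\le\gamma(w)$.

The balanced times form a closed set containing $1$, so every history has a last one. After it, $\Phi$ falls by at most $I$. Hence $W\le U(0,\alpha(1))+\frac12+I$.

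**Increasing Liquidity (L) and Shrinking Spread (SS).** We first show that the ratchet adds little to the price. Suppose $u$ is constant on $[w_0,w]$, and let unsubscripted quantities be evaluated at $w$. Then
$$\pi(w_0)-p\cdot u=(1-\theta_0)(g-g_0)+\theta_0\,g.\tag{7}$$

For the first term we may assume $w_0<w$. Adding the optimality inequalities for $p$ and $p_0$ gives
$$(p-p_0)\cdot(q-q_0)+(\alpha-\alpha_0)\big(\rho(p)-\rho(p_0)\big)\ge0 .$$
Since $q-q_0=(w-w_0)u$, Lemma 3.2 and (5) yield
$$g-g_0=(p_0-p)\cdot u\le\bar\rho\,\frac{\alpha-\alpha_0}{w-w_0}\le\frac1{8\sqrt w}.$$

For the second term, note that $\|q-wu\|=\|q_0-w_0u\|\le2w_0$, and that $r\mapsto\sigma(r)-p\cdot r$ is $2R$-Lipschitz. By (4) and (5), $wg\le\sqrt w/8+4Rw_0$. Hence $\theta_0g\le(2R+\frac1{16})/\sqrt w$.

Substituting into (7) shows that $0\le\hat\pi-p\cdot u\le3R/\sqrt w$. Now let $w=1+V_0(s)$ and $p(s)=p(w)$. By (F2) and Lemma 3.2,
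$$\|p(s\oplus r)-p(s)\|\le\frac{2\|r\|}{\alpha(w)},\qquad|N(r;s)-p(s)\cdot r|\le\frac{3R\|r\|}{\sqrt w}+\frac{\|r\|^2}{\alpha(w)} .$$
Lemma 3.1(d) gives L and SS. Finally, $\delta(v)\le6R/\sqrt v+2/\alpha(v)$, which is the rate claimed in Theorem 4.2(ii). □

## 5. RATIONAL INFORMATION INCORPORATION

A purchase with $N(r;s)>\sigma(r)$ loses money in every outcome. Abernethy et al. [2014, §2.3] asked whether their impossibility persists if II is enforced only for purchases that can be profitable. We show that it does not, even under a slightly stronger requirement.

*Definition 5.1.* A market satisfies *rational information incorporation (RII)* if, for all $s$ and $r$,
$$N(r;s\oplus r)\ge\min\{N(r;s),\sigma(r)\}.$$

**THEOREM 5.2.** *For every bounded payoff function and every size-bounded $V$, some VPM satisfies WCL, ARB, L, SS, and RII. Given $\eta>0$, it can be chosen so that at each reachable state there is a $p\in\Pi$ with the instantaneous price of every unit bundle $u$ within $\eta$ of $p\cdot u$.*

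The second statement shows that RII is not obtained by pricing traders out of the market.

### 5.1. Definition of the market

We start from a homogeneous potential, in the spirit of Othman and Sandholm [2011], and let its fee decay slowly. Normalize so that $\Pi\subseteq\mathbb B$. Fix $\tau_0\ge5$ and put
$$w=v+1,\qquad\tau=\tau_0+\log w,\qquad\varepsilon=\tau^{-1/2},\qquad\alpha=\varepsilon w,\qquad y=q/w .$$
The potential is $C=C_1+C_2$, where
$$C_1=\max_{p\in\Pi}\big\{p\cdot q-\tfrac12\alpha\|p\|^2\big\},\qquad C_2=\alpha\,(8+\|y\|^2).$$

### 5.2. Proof of Theorem 5.2

Fix a ray with direction $u$, and write $h=h_1+h_2$ accordingly. Let a dot denote $d/d\tau=w\,d/dt$. Then $\dot y=u-y$, $\dot\varepsilon=-\varepsilon/(2\tau)$, and $\ddot\varepsilon=3\varepsilon/(4\tau^2)$.

We have $\alpha'=\varepsilon+\dot\varepsilon\in(0,\varepsilon]$ and $w\alpha''=\dot\varepsilon+\ddot\varepsilon<0$. So $\alpha$ is concave, and $h_1$ is a maximum of convex functions and hence convex. By (F2),
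$$h_1'=p\cdot u-\tfrac12\alpha'\|p\|^2,$$
where $p$ is the maximizer in $C_1$. Optimality of $p$ gives $p\cdot y-\frac12\varepsilon\|p\|^2\ge\sigma(y)-\varepsilon/2$. Since $\|p\|\le1$ and $\sigma$ is $1$-Lipschitz,
$$h_1'\ge\sigma(u)-\varepsilon/2-2\|u-y\|.\tag{8}$$

For $h_2$, let $Y=8+\|y\|^2\le9$. Direct calculation gives
$$\dot Y=2y\cdot(u-y)\le\tfrac12,\qquad Y+\dot Y=9-\|u-y\|^2,\qquad\dot Y+\ddot Y=2\|u-y\|^2 .$$
Differentiating $h_2=w\varepsilon Y$ twice, and using $\|u-y\|\le2$ and $\tau\ge5$, we obtain
$$h_2'=\varepsilon\big(9-\|u-y\|^2\big)+\dot\varepsilon Y\in[4\varepsilon,9\varepsilon],\tag{9}$$
$$wh_2''=2\varepsilon\|u-y\|^2+\dot\varepsilon(Y+2\dot Y)+\ddot\varepsilon Y\ge\varepsilon\big(2\|u-y\|^2-5\varepsilon^2\big).\tag{10}$$

**Rational Information Incorporation (RII).** Wherever $h'<\sigma(u)$, (8) and (9) give $\|u-y\|>\frac74\varepsilon$, and then (10) gives $h_2''>0$. So the continuous function $h'$ is nondecreasing on every interval where it lies below $\sigma(u)$. It follows that $\min\{h',\sigma(u)\}$ is nondecreasing.

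Now let $r=\ell u$ with $\ell>0$. If $h'(\ell)\ge\sigma(u)$, then $h'\ge\sigma(u)$ on $[\ell,2\ell]$, so $N(r;s\oplus r)\ge\sigma(r)$. Otherwise $h'\le h'(\ell)$ on $[0,\ell]$ and $h'\ge h'(\ell)$ on $[\ell,2\ell]$, so $N(r;s\oplus r)\ge N(r;s)$.

**Bounded Worst-case Loss (WCL) and No Arbitrage (ARB).** We have $C\ge\sigma(q)-\alpha/2+8\alpha\ge\sigma(q)$, so Lemma 3.1(a) applies. For Lemma 3.1(b), take $G=C_1+\alpha/2$ and $H=C_2-\alpha/2$. The function $G$ is nondecreasing in $v$ because $\|p\|\le1$, and $\nabla_qG=p\in\Pi$. The function $H$ increases along rays by (9).

**Increasing Liquidity (L) and Shrinking Spread (SS).** The formula for $h_1'$ and (9) give $|h'-p\cdot u|\le9\varepsilon$. By (F2) and Lemma 3.2, a trade $r$ moves $p$ by at most $2\|r\|/\alpha$. Since $\varepsilon\to0$ and $\alpha\to\infty$, Lemma 3.1(d) applies. Finally $9\varepsilon\le9/\sqrt{\tau_0}$, so a large $\tau_0$ gives the statement about $\eta$. □

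## 6. OTHER CONSIDERATIONS

*Other sets of desiderata.* Our results classify every subset of the five properties.

**COROLLARY 6.1.** *Let $\phi$ be bounded and non-trivial, and let $V$ be size-bounded. A set of desiderata is achievable if and only if $\Pi$ is strictly convex or the set omits one of WCL, ARB, II, and SS.*

PROOF. By Theorem 2.2, it remains to achieve the other four properties when one of these is omitted. Assume $\Pi\subseteq\mathbb B$.

- Without WCL, use $N(r;s)=x\cdot r$ for a fixed $x\in\Pi$.
- Without ARB, use $C=Q$ and Theorem 3.4.
- Without II, use Theorem 5.2.
- Without SS, use the market of Section 5.1 with $\varepsilon$ held constant.

In the last case the proofs of WCL and ARB are unchanged. Since $wh_2''=2\varepsilon\|u-y\|^2\ge0$, II holds. The price $h'$ is now a fixed Lipschitz function of $y$ for each $u$, and trades of total size $\ell$ move $y$ by at most $2\ell/w$. This gives L. □

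The last case confirms the suggestion in Appendix B of Abernethy et al. [2014] that WCL, ARB, II, and L can be combined in complex markets.

*Remaining gaps.* We do not know whether the logarithmic factor in Theorem 4.2 is necessary. The ratchet market remembers the current run of trades, and we do not know whether a VPM can match its rate on every strictly convex price space. The market of Theorem 5.2 has spread of order $(\log v)^{-1/2}$, and we make no claim that this is the best rate under RII.
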